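# Limits of Quasi-Newton Acceleration in FISTA-type Davis–Yin Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Gautam recently combined Davis–Yin splitting with FISTA momentum and a quasi-Newton line-search, and stated that the method converges superlinearly. We study how fast it can be when the line-search demands sufficient decrease, under the usual stepsize restrictions. The directions may be arbitrary, and may even be computed from the solution. We prove that no nonterminating run converges faster than linearly if the output map of the splitting has a nonsingular Jacobian at the limit. The same holds on every plug-and-play problem with a proximal gradient-step denoiser. For relaxation $\lambda=1$ and a smooth nondegenerate minimizer, the best rate over all directions is $1-O(\gamma)$ as the stepsize $\gamma$ tends to zero, and we find the exact constant when the required decrease is small. For Newton directions, $\lambda=1/2$ is the sharp threshold of local convergence in a class that contains forward–backward splitting and the authors' imaging model. Finally, even without momentum, the assumption that the Broyden matrices stay bounded cannot be dropped. A safeguarded variant avoids both obstructions.

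## 1 Introduction

Many models in imaging and matrix recovery have the form

$$\min_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x)+h(x),\tag{1}$$

where the three functions may be non-convex and $g,h$ are $L_g,L_h$-smooth. The Davis–Yin splitting (DYS) [2] evaluates

$$y(x)=\mathrm{prox}_{\gamma g}(x),\qquad w(x)=\mathrm{prox}_{\gamma f}\big(2y(x)-x-\gamma\nabla h(y(x))\big),\qquad R(x)=y(x)-w(x),$$

and replaces $x$ by $x-\lambda R(x)$. The cases $g=0$ and $h=0$ are forward–backward splitting (FBS) and Douglas–Rachford splitting (DRS).

A successful way to speed up these methods is to apply a quasi-Newton method to $R(x)=0$, with a line-search on an envelope function $\varphi^\gamma$. This was done for FBS in [3, 5] and for DRS in [4]. These line-searches eventually accept every superlinear direction, so they are free of the Maratos effect [9]. Roy and Gautam [1] extended the construction to DYS and added the momentum of FISTA [7]. Their Algorithm 5.1 is the following.

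> **Algorithm 1.1 (FISTA-type DYS with Line-search [1])**
>
> **Input:** $x^0=w^{-1}$, parameters $\gamma,\lambda,s>0$, an integer $i_{\max}\ge0$, and $t^0=1$. For $k=0,1,2,\dots$:
>
> 1. Set $y^k=y(x^k)$, $w^k=w(x^k)$ and $r^k=y^k-w^k$.
> 2. Set $t^{k+1}=\frac12\big(1+\sqrt{1+4(t^k)^2}\big)$ and $\beta^k=(t^k-1)/t^{k+1}$.
> 3. Set $m^k=\beta^k(w^k-w^{k-1})-r^k$ and $\bar x^{k+1}=x^k+\lambda m^k$. Choose a direction $d^k$.
> 4. Among the points $x=(1-\tau)\bar x^{k+1}+\tau(x^k+d^k)$ with $\tau=1,\frac12,\dots,2^{-i_{\max}}$, let $x^{k+1}$ be the first that satisfies
> $$\varphi^\gamma(x)<\varphi^\gamma(x^k)-\frac{s}{2\gamma}\|m^k\|^2.\tag{2}$$
> If there is none, set $x^{k+1}=\bar x^{k+1}$.

The constant $c$ of [1] is $-s/(2\gamma)$. We consider only $c<0$, the case in which (2) demands sufficient decrease and which the proof of [1, Theorem 5] uses. We omit the stopping test, and call the resulting infinite sequence a *run*.

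Lemma 6 of [1] states that superlinear directions are eventually accepted. Theorem 7 of [1] deduces superlinear convergence for modified Broyden directions, provided that the Broyden matrices are bounded. However, the decrease demanded by (2) grows with the length of the *previous* step. After a very good step, too little decrease is left to pass the test, and the momentum then carries the iterate away.

It is known that momentum can overshoot [10], and that FISTA can be locally slower than FBS [11]. Those results concern one fixed iteration, whereas our lower bounds cover every rule for choosing $d^k$. We know of no earlier bound of this kind for an envelope line-search. For secant methods, An [12, Section 3.2] observed that a cap on backtracking can give a linear rate when the matrix is never updated. In our example in Section 6 it is updated at every step.

### Our contributions

- We prove a linear lower bound for arbitrary directions (Theorem 1). It applies when $w$ has a nonsingular Jacobian at the limit, and globally to plug-and-play (PnP) problems. In these cases the conclusion of [1, Theorem 7] fails for every run that does not land exactly on the solution.
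- For $\lambda=1$ and a smooth nondegenerate minimizer, we bound the best possible rate to first order in $\gamma$ (Theorem 2). For small $s$, and for all $s<\frac12$ if $g=0$, the best rate is exactly
$$1-\frac{1-s+\sqrt{1-2s}}{s}\,\gamma L+o(\gamma),$$
where $L$ is the largest eigenvalue of the Hessian of $\varphi$ at the minimizer.
- We show that Newton directions converge locally to a nondegenerate minimizer for $\lambda\le\frac12$, if $\nabla^2g$ is positive semidefinite and commutes with $\nabla^2h$ there (Theorem 3). For every $\lambda>\frac12$ and all $\gamma,s$, they diverge from every nonoptimal start on some strongly convex scalar problem (Theorem 4).
- We remove the momentum, which gives the method of [4] when $h=0$. On an analytic non-convex problem, the Broyden matrices are then unbounded, and convergence is at best linear, for an open set of starting points (Theorem 5). A safeguarded variant keeps the momentum and needs no boundedness assumption (Theorem 6).

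Sections 2 and 3 collect the definitions and the properties of the envelope. Section 4 contains the lower bounds. Section 5 treats Newton directions, and Section 6 treats Broyden directions.

## 2 Preliminaries

### 2.1 Notations

For a positive semidefinite matrix $A$ we write $\|v\|_A^2=\langle v,Av\rangle$. A step of a run is *accepted* if $x^{k+1}$ was selected by (2), and is a *fallback* otherwise. Given a zero $x^\star$ of $R$, we put

$$y^\star=y(x^\star)=w(x^\star),\qquad \varphi^\star=\varphi(y^\star),\qquad e^k=x^k-x^\star.$$

The *R-factor* of a run converging to $x^\star$ is $\limsup_k\|e^k\|^{1/k}$. Superlinear convergence implies that it is zero. We use that $\beta^0=0$, that $\frac14\le\beta^k<1$ for $k\ge1$, and that $\beta^k\to1$.

### 2.2 Backgrounds

**Definition 1 (Modified Broyden directions [1, 4]).** Fix $\theta\in(0,1)$ and an invertible matrix $H^0$, and write $B^k=(H^k)^{-1}$. Set $d^k=-H^kr^k$, $p^k=d^k$, $q^k=R(x^k+p^k)-r^k$ and $\delta^k=\langle H^kq^k,p^k\rangle/\|p^k\|^2$. Then

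$$B^{k+1}=B^k+\theta^k\frac{(q^k-B^kp^k)(p^k)^\top}{\|p^k\|^2},\qquad \theta^k=\begin{cases}1,&|\delta^k|\ge\theta,\\[2pt] \dfrac{1-\mathrm{sgn}(\delta^k)\theta}{1-\delta^k},&|\delta^k|<\theta.\end{cases}$$

Here $\mathrm{sgn}\,0=1$, and $B^{k+1}=B^k$ if $p^k=0$.

We always have $|\theta^k-1|\le\theta$. In dimension one, with the secant slope $S^k=q^k/p^k\neq0$, the update reads

$$B^{k+1}=\mathrm{sgn}(S^k)\max\{|S^k|,\ \theta|B^k|\}.\tag{3}$$

**Definition 2 (PnP problem).** Problem (1) is a PnP problem if $\mathrm{prox}_{\gamma f}=I-\nabla g_\sigma$, where $\nabla g_\sigma$ is $L_\sigma$-Lipschitz and $L_\sigma<1$.

This is the proximal gradient-step denoiser of [8]. With this choice, Algorithm 1.1 is Algorithm 7.1 of [1].

## 3 Davis–Yin Envelope

With $y=y(x)$, the envelope [1, 6] is

$$\varphi^\gamma(x)=\min_u\Big\{f(u)+(g+h)(y)+\langle\nabla(g+h)(y),u-y\rangle+\tfrac1{2\gamma}\|u-y\|^2\Big\}.$$

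Since $x=y+\gamma\nabla g(y)$, the minimum is attained at $w(x)=\mathrm{prox}_{\gamma f}(y-\gamma\nabla(g+h)(y))$. The following assumption holds throughout.

**Assumption 1.** The function $f$ is proper, closed and $\beta_f$-weakly convex with $\beta_f\ge0$. The functions $g,h$ are $L_g,L_h$-smooth, and $\varphi$ has a minimizer. Moreover, $\gamma\beta_f<1$ and $\ell:=\gamma(L_g+L_h)<1$.

### 3.1 Properties

The next two propositions are standard (compare [1, 5]). We include the short proofs.

**Proposition 1 (Quadratic bounds).** *The maps $y$ and $w$ are Lipschitz with constant $M=\frac{1+\ell}{(1-\gamma\beta_f)(1-\gamma L_g)}$. For all $x$ and $u$,*

$$\varphi(w(x))+\tfrac{1-\ell}{2\gamma}\|R(x)\|^2\le\varphi^\gamma(x)\le\varphi(u)+\tfrac{1+\ell}{2\gamma}\|u-y(x)\|^2.\tag{4}$$

*If $R(x^\star)=0$, then for all $x$,*

$$\gamma\,|\varphi^\gamma(x)-\varphi^\star|\le M^2\|x-x^\star\|^2.\tag{5}$$

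*Proof.* The two proximal maps have Lipschitz constants $(1-\gamma L_g)^{-1}$ and $(1-\gamma\beta_f)^{-1}$, which gives $M$. The descent lemma for $g+h$ gives (4).

If $R(x^\star)=0$, then $y^\star$ is stationary for $\varphi$, which is $(2/\gamma)$-weakly convex. Hence $\varphi(w)\ge\varphi^\star-\|w-y^\star\|^2/\gamma$ for every $w$. Together with (4) for $u=y^\star$, this gives (5). ∎

For local statements we need differentiability at the solution.

**Assumption 2.** We have $R(x^\star)=0$, the functions $g,h$ are $C^2$ near $y^\star$, and $\mathrm{prox}_{\gamma f}$ is differentiable at $y^\star-\gamma\nabla(g+h)(y^\star)$ with Jacobian $P$. With $N=I-\gamma\nabla^2(g+h)(y^\star)$, the matrix $N-NPN$ is positive definite.

Here $N\succ0$. The matrix $P$ is symmetric and positive semidefinite, because $\mathrm{prox}_{\gamma f}$ is the gradient of a convex function. We put

$$G=\nabla^2g(y^\star),\quad Y=(I+\gamma G)^{-1},\quad W=PNY,\quad J=Y-W,\quad K=YNJ=Y(N-NPN)Y.$$

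**Proposition 2 (Local expansion).** *Under Assumption 2, the Jacobians of $y,w,R$ at $x^\star$ are $Y,W,J$, and*

$$2\gamma\big(\varphi^\gamma(x^\star+e)-\varphi^\star\big)=\|e\|_K^2+o(\|e\|^2).\tag{6}$$

*Proof.* The Jacobians follow from the chain rule. Let $\tilde g=g+h$, and let $f^\gamma$ be the Moreau envelope of $f$. Then

$$\varphi^\gamma(x)=\tilde g(y)-\tfrac\gamma2\|\nabla\tilde g(y)\|^2+f^\gamma\big(y-\gamma\nabla\tilde g(y)\big).$$

Since $\gamma\nabla f^\gamma=I-\mathrm{prox}_{\gamma f}$, near $x^\star$ we get

$$\gamma\nabla\varphi^\gamma(x)=(I+\gamma\nabla^2g(y))^{-1}(I-\gamma\nabla^2\tilde g(y))R(x)=K(x-x^\star)+o(\|x-x^\star\|).$$

Integration gives (6). ∎

Thus the last condition of Assumption 2 says that $x^\star$ is a strong local minimizer of $\varphi^\gamma$. It also makes $J$ nonsingular.

## 4 Lower Bounds for FISTA-type DYS with Line-search

### 4.1 A Linear Lower Bound for Arbitrary Directions

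Our first theorem says that two consecutive iterates cannot both be much more accurate than the preceding splitting output.

**Theorem 1 (No superlinear convergence).** *Let $R(x^\star)=0$, and put $C=9M+4\max\{1/\lambda,\,M\sqrt{2/s}\}$. Every run of Algorithm 1.1 has the following properties.*

*(i) For all $k\ge1$, $\ \|w^{k-1}-y^\star\|\le C(\|e^k\|+\|e^{k+1}\|)$.*

*(ii) Suppose that $w$ has a nonsingular Jacobian at $x^\star$. If the run converges to $x^\star$ and is not eventually constant, then its R-factor is positive.*

*(iii) On a PnP problem, with $\alpha=(1-L_\sigma)(1-\ell)/(1+\gamma L_g)$,*

$$\|e^k\|+\|e^{k+1}\|\ge(1+C/\alpha)^{-k}\|e^0\|\qquad\text{for all }k\ge0.$$

*Proof.* Put $E_k=\|e^k\|+\|e^{k+1}\|$. If step $k$ is accepted, then (2) and (5) give $s\|m^k\|^2\le2M^2E_k^2$. If it is a fallback, then $\lambda\|m^k\|=\|x^{k+1}-x^k\|\le E_k$. By the definition of $m^k$,

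$$w^{k-1}-y^\star=(w^k-y^\star)-(r^k+m^k)/\beta^k.$$

Now (i) follows from $\|w^k-y^\star\|\le M\|e^k\|$, $\|r^k\|\le2M\|e^k\|$ and $\beta^k\ge\frac14$.

Suppose that $\|w^k-y^\star\|\ge\alpha\|e^k\|$ for all $k\ge k_0$ and some $\alpha>0$. Then (i) gives $E_{k-1}\le(1+C/\alpha)E_k$ for $k>k_0$. Hence

$$E_k\ge(1+C/\alpha)^{k_0-k}\|e^{k_0}\|.$$

In case (ii), such an $\alpha$ exists for all large $k_0$, and we can choose $k_0$ with $e^{k_0}\neq0$.

In case (iii), $w$ is the composition of $\mathrm{prox}_{\gamma g}$, $I-\gamma\nabla(g+h)$ and $I-\nabla g_\sigma$. These maps multiply distances by at least $(1+\gamma L_g)^{-1}$, $1-\ell$ and $1-L_\sigma$, respectively. So we can take $k_0=0$ and the stated $\alpha$. ∎

### 4.2 The Best Possible Rate

We now ask how small the R-factor can be for the unrelaxed method. Define

$$\Gamma(s)=\frac{1-s+\sqrt{1-2s}}{s}\quad\text{for }0<s\le\tfrac12,\qquad \Gamma(s)=\tfrac12\quad\text{for }s>\tfrac12.$$

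For $s\le\frac12$, this is the larger root of $s(1+\xi)^2=2\xi$. For $s>\frac12$, that equation has no real root.

**Theorem 2 (Best rate over all directions).** *Let $\lambda=1$ and fix $s>0$. Suppose that $f,g,h$ are $C^2$ near a stationary point $y^\star$ with $\Sigma=\nabla^2\varphi(y^\star)\succ0$. Let $L$ and $L'$ be the largest eigenvalues of $\Sigma$ and $\Sigma+2G$. Let $\rho(\gamma)$ be the infimum of the R-factors of all runs that converge to $x^\star=y^\star+\gamma\nabla g(y^\star)$ and are not eventually constant, with $\rho(\gamma)=1$ if there is no such run.*

*(i) We have*
$$\limsup_{\gamma\to0}\frac{1-\rho(\gamma)}\gamma\le\Lambda:=\max\{\Gamma(s)L,\ L'/2\}.$$

*(ii) Suppose that $s<\frac12$ and $L'\le2\Gamma(s)L$, or that $s>\frac12$, $f=g=0$ and $h$ is quadratic. Then*
$$\rho(\gamma)=1-\Gamma(s)L\gamma+o(\gamma).$$

*Proof.* Here $P=(I+\gamma\nabla^2f(y^\star))^{-1}$. Therefore

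$$J=\gamma\Sigma+O(\gamma^2),\qquad K=\gamma\Sigma+O(\gamma^2),\qquad W=I-\gamma(\Sigma+G)+O(\gamma^2),\tag{7}$$

and Assumption 2 holds for small $\gamma$. We first study a linearized model, and return to actual runs in Step 4.

**Step 1: An energy identity.** Given vectors $e_{-1},e_0,\dots,e_T$, put $\Delta_j=e_j-e_{j-1}$ and $m_j=W\Delta_j-Je_j$. Call these vectors a *window* if, for each $0\le j<T$,

$$\text{(a)}\ \ s\|m_j\|^2\le-2\langle Ke_j,\Delta_{j+1}\rangle\qquad\text{or}\qquad\text{(b)}\ \ \Delta_{j+1}=m_j.$$

Put $b_j=\gamma\Sigma e_j$ and

$$\mathcal E_j=\|\Delta_j\|^2-\gamma\|\Delta_j\|_\Sigma^2+\gamma\|e_j\|_\Sigma^2.$$

For $\gamma L<1$, this is a positive definite form in $(e_j,e_{j-1})$, and $\|b_j\|^2\le\gamma^2L\|e_j\|_\Sigma^2\le\gamma L\mathcal E_j$. Expanding $e_{j+1}=e_j+\Delta_{j+1}$ gives

$$\mathcal E_j-\mathcal E_{j+1}=\|\Delta_j\|^2-\|\Delta_{j+1}+b_j\|^2-\gamma\|\Delta_j\|_\Sigma^2+\|b_j\|^2.\tag{8}$$

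**Step 2: The loss in one step.** Let $U=\max\{8,128/s\}$. Call $j$ *slow* if $\|\Delta_j\|\le U\|b_j\|$, and *fast* otherwise. For slow $j$, (8) gives

$$\mathcal E_j-\mathcal E_{j+1}\le(U^2+1)L\gamma\,\mathcal E_j.\tag{9}$$

For fast $j$ we claim that

$$\mathcal E_j-\mathcal E_{j+1}\le\big(2\Lambda\gamma+O(\gamma^{3/2})\big)\mathcal E_j.\tag{10}$$

Note that $2\Lambda\ge\max\{L,L'\}$.

In case (b), (7) gives $\Delta_{j+1}+b_j=\Delta_j-\gamma(\Sigma+G)\Delta_j+O(\gamma^{3/2})\mathcal E_j^{1/2}$. The right side of (8) is then

$$\gamma\langle\Delta_j,(\Sigma+2G)\Delta_j\rangle+\|b_j\|^2+O(\gamma^{3/2})\mathcal E_j\le2\Lambda\gamma\big(\|\Delta_j\|^2+\gamma\|e_j\|_\Sigma^2\big)+O(\gamma^{3/2})\mathcal E_j,$$

which proves (10).

In case (a), for small $\gamma$ we have $\|Je_j\|,\|Ke_j\|\le2\|b_j\|$ and $\|W\Delta_j\|\ge\frac12\|\Delta_j\|$. Hence $\|m_j\|\ge\frac14\|\Delta_j\|$, and

$$\tfrac s{16}\|\Delta_j\|^2\le4\|b_j\|\|\Delta_{j+1}\|\le\tfrac4U\|\Delta_j\|\|\Delta_{j+1}\|.$$

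Thus $\|\Delta_{j+1}\|\ge2\|\Delta_j\|$, and so $\|\Delta_{j+1}+b_j\|\ge\|\Delta_j\|$. By (8) the loss is at most $\|b_j\|^2\le\gamma L\mathcal E_j$, which again proves (10).

**Step 3: The loss in a long window.** Fix $\varepsilon>0$. By the definition of $\Gamma$, there is $\delta\in(0,1]$ such that

$$\tfrac s2(1+\xi)^2\ge\xi+\delta\qquad\text{whenever }\xi\ge\Gamma(s)+\varepsilon/L.\tag{11}$$

Fix $T$, and consider any sequence of windows with $\gamma\to0$, $\mathcal E_0=1$ and $\mathcal E_T\le1$. We claim that

$$\limsup\frac{\mathcal E_0-\mathcal E_T}{\gamma}\le2(\Lambda+\varepsilon)T+C_1,\tag{12}$$

where $C_1$ depends only on $s,L,\varepsilon$.

Pass to a subsequence that attains the upper limit and on which each index has a fixed type, both slow or fast and (a) or (b). By (9) and (10), each step loses at most a fraction $O(\gamma)$ of the energy. Since $\mathcal E_T\le1$, all the $\mathcal E_j$ equal $1+O(\gamma)$. If no index in $\{0,\dots,T-1\}$ is slow, then (12) follows from (10).

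Otherwise, let $i$ and $l$ be the first and last slow indices. All $b_j$ are $O(\sqrt\gamma)$, and so is $\Delta_i$. By (8) and induction, $\Delta_j=O(\sqrt\gamma)$ for all $j\ge i$. Hence $b_{j+1}-b_j=O(\gamma^{3/2})$ for these $j$. Along a further subsequence,

$$-\Delta_j/\sqrt\gamma\to v_j,\qquad b_j/\sqrt\gamma\to b\qquad(i\le j\le l),$$

where $\|b\|^2\le L$ and $\|v_i\|,\|v_l\|\le U\|b\|$. For $i\le j<l$, conditions (a) and (b) become

$$s\|v_j+b\|^2\le2\langle b,v_{j+1}\rangle\qquad\text{or}\qquad v_{j+1}=v_j+b.\tag{13}$$

Summing (8) gives

$$\frac{\mathcal E_i-\mathcal E_l}{\gamma}\to\|v_i\|^2-\|v_l\|^2+2\sum_{j=i+1}^l\langle b,v_j\rangle.\tag{14}$$

If $b=0$, this limit is zero. Otherwise put $\xi_j=\langle b,v_j\rangle/\|b\|^2$. By (13) and the Cauchy–Schwarz inequality,

$$\xi_{j+1}\ge\min\big\{\xi_j+1,\ \tfrac s2(1+\xi_j)^2\big\}.$$

By (11), once $\xi_j$ exceeds $\Gamma(s)+\varepsilon/L$, it increases by at least $\delta$ at each later step. But $\xi_l\le U$. So at most $U/\delta+1$ of the $\xi_j$ exceed $\Gamma(s)+\varepsilon/L$, and each of those is at most $U$. The limit in (14) is therefore at most

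$$U^2L+2(\Gamma(s)L+\varepsilon)(l-i)+2LU(U/\delta+1).$$

Adding (9) for the index $l$, and (10) for the indices outside $[i,l]$, proves (12).

Now fix $T>C_1/(2\varepsilon)$. By (12) and homogeneity, for all small $\gamma$ every window satisfies

$$\mathcal E_T\ge\big(1-2(\Lambda+2\varepsilon)T\gamma\big)\mathcal E_0.\tag{15}$$

**Step 4: Proof of (i).** Fix such a $\gamma$ and a run as in the theorem. Let $\mathcal E^k$ be the energy of $(e^k,e^{k-1})$. For large $k$ we have $\|e^{k+1}\|\le C_2(\|e^k\|+\|e^{k-1}\|)$ with a constant $C_2$. This follows from (2) and (6) for accepted steps, and from Proposition 1 for fallbacks. Consequently $\mathcal E^k>0$ for large $k$, and the segments

$$\big(e^{k-1},\dots,e^{k+T}\big)\big/\sqrt{\mathcal E^k}$$

are bounded.

Each limit point of these segments is a window with $\mathcal E_0=1$. Indeed, $\beta^k\to1$, so a fallback gives (b) in the limit. By (6), an accepted step gives

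$$s\|m_j\|^2\le\|e_j\|_K^2-\|e_{j+1}\|_K^2\le-2\langle Ke_j,\Delta_{j+1}\rangle.$$

Thus (15) bounds $\liminf_k\mathcal E^{k+T}/\mathcal E^k$ from below, and

$$\rho(\gamma)\ge\big(1-2(\Lambda+2\varepsilon)T\gamma\big)^{1/(2T)}=1-(\Lambda+2\varepsilon)\gamma+O(\gamma^2).$$

Letting $\gamma\to0$ and then $\varepsilon\to0$ proves (i).

**Step 5: Proof of (ii).** In both cases $\Lambda=\Gamma(s)L$, so it remains to construct fast runs. Any sequence whose steps satisfy (2) or $x^{k+1}=\bar x^{k+1}$ is a run, with $d^k=x^{k+1}-x^k$. Let $\hat e$ be a unit eigenvector of $\Sigma$ for the eigenvalue $L$.

Suppose that $s<\frac12$. Take $u$ slightly below $\Gamma(s)$, so that $2u>s(1+u)^2$, and set $e^k=\zeta(1-uL\gamma)^k\hat e$ with $\zeta>0$. By (6) and (7),

$$\|m^k\|\le\big((1+u)L\gamma+O(\gamma^2)+o(1)\big)\|e^k\|,$$

$$2\gamma\big(\varphi^\gamma(x^k)-\varphi^\gamma(x^{k+1})\big)=\big(2uL^2\gamma^2+O(\gamma^3)+o(1)\big)\|e^k\|^2.$$

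Here $o(1)$ refers to $\zeta\to0$ for fixed $\gamma$, uniformly in $k$. For small $\gamma$ and then small $\zeta$, every step satisfies (2). Hence $\rho(\gamma)\le1-uL\gamma$, and we let $u$ increase to $\Gamma(s)$.

Suppose that $s>\frac12$, $f=g=0$ and $h$ is quadratic. Take $e^0=\hat e$ and $x^{k+1}=\bar x^{k+1}$ for all $k$. Then $e^{k+1}=(1-\gamma L)\big(e^k+\beta^k(e^k-e^{k-1})\big)$, and (8) gives

$$(\beta^k)^2(1-\gamma L)\mathcal E^k\le\mathcal E^{k+1}\le(1-\gamma L)\mathcal E^k\qquad(k\ge1).$$

So the run is not eventually constant, and $\rho(\gamma)\le\sqrt{1-\gamma L}\le1-\gamma L/2$. ∎

**Remark 1.** The condition $L'\le2\Gamma(s)L$ holds for any given problem once $s$ is small. It holds for all $s$ if $G=0$. If $f,g,h$ are convex, then $L'\le3L$, so it holds for $s\le12/25$.

Plain DYS has local rate $1-\gamma\mu+O(\gamma^2)$, where $\mu$ is the smallest eigenvalue of $\Sigma$. On scalar problems, therefore, knowledge of the solution improves the asymptotic speed by only a bounded factor as $\gamma\to0$. If also $g=0$ and $s>\frac12$, every such run is asymptotically at least twice as slow as plain DYS.

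**Remark 2.** Theorems 1 and 2 concern the whole sequence. They do not exclude an isolated accurate iterate, at which a stopping test could succeed. Theorem 4 gives runs in which even the smallest residual stays away from zero.

## 5 FISTA-type DYS with Newton Directions

Call the direction $d^k$ *$\eta$-accurate* if $\|x^k+d^k-x^\star\|\le\eta\|e^k\|$. If $R$ is $C^1$ near $x^\star$ and $J$ is nonsingular, then for each $\eta>0$ the Newton direction $-R'(x^k)^{-1}r^k$ is $\eta$-accurate near $x^\star$.

After an accepted Newton step, the momentum carries the iterate past the solution. If the problem is flat, the overshoot is about $\lambda+\lambda^2+\cdots$ times the previous error. This suggests the threshold $\lambda=\frac12$, which we now prove.

### 5.1 Convergence Analysis for $\lambda\le1/2$

**Theorem 3 (Local linear convergence).** *Let Assumption 2 hold and let $0<\lambda\le\frac12$. Suppose that $G\succeq0$ and that $G$ commutes with $\nabla^2h(y^\star)$. Then there is $\eta>0$ with the following property. If the directions are $\eta$-accurate whenever $x^k$ lies in a fixed neighborhood of $x^\star$, then every run that starts close enough to $x^\star$ converges to it R-linearly.*

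The hypotheses on $G$ cover FBS, and DRS with convex $g$. They also cover the imaging model of [1], where $g$ is a least-squares term and $h$ is a multiple of $\|\cdot\|^2$.

*Proof.* We first study the linearized steps with $\beta^k=1$, in the variable $v_k=Ye^k$. Put

$$Z=NPN\succeq0,\qquad Q=N-Z\succ0,\qquad D=\gamma NG,\qquad \kappa=\frac{\lambda}{1-\lambda}\le1.$$

The matrix $D$ is symmetric and positive semidefinite, because $N$ and $G$ commute. Let $\Delta_k=v_k-v_{k-1}$ and $u_k=v_k+\kappa\Delta_k$. The latter variable is familiar from the heavy-ball method [15]. Define

$$V_k=\|u_k\|_Z^2+(1+\kappa)\|v_k\|_D^2+(1+\kappa)^2\|v_k\|_Q^2,\qquad \mathcal V_k=\max\{V_k,\|v_k\|_Z^2\}.$$

Choose $\delta>0$ with $Q\succeq\delta Z$.

A linearized fallback, multiplied by $N$, reads $(Z+Q+D)\Delta_{k+1}=\lambda Z\Delta_k-\lambda Qv_k$. Equivalently,

$$(1-\lambda)Z(u_{k+1}-u_k)+D\Delta_{k+1}+Q(\Delta_{k+1}+\lambda v_k)=0.$$

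Take the inner product with $u_{k+1}=v_{k+1}+\kappa\Delta_{k+1}=v_k+(1+\kappa)\Delta_{k+1}$. The last term contributes $\lambda\|v_k\|_Q^2+(1+\kappa)\langle Qv_{k+1},\Delta_{k+1}\rangle$. Applying $2\langle Ap,p-q\rangle\ge\|p\|_A^2-\|q\|_A^2$ with $A=Z,D,Q$, we get

$$V_{k+1}\le V_k-2\kappa\|v_k\|_Q^2.\tag{16}$$

Moreover, $v_{k+1}=\lambda v_k+(1-\lambda)u_{k+1}$. By convexity and (16),

$$\|v_{k+1}\|_Z^2\le\lambda\|v_k\|_Z^2+(1-\lambda)\big(V_{k+1}-(1+\kappa)^2\|v_{k+1}\|_Q^2\big)\le\mathcal V_k-\|v_{k+1}\|_Q^2.$$

Hence

$$\mathcal V_{k+1}\le\mathcal V_k\qquad\text{and}\qquad(1+\delta)\|v_{k+1}\|_Z^2\le\mathcal V_k.\tag{17}$$

We model an accepted step by the *reset* $v_{k+1}=0$. It gives $\mathcal V_{k+1}=\kappa^2\|v_k\|_Z^2\le\|v_k\|_Z^2$, so (17) holds for it too. By (17), any step followed by a reset divides $\mathcal V$ by at least $1+\delta$.

By (16), repeated fallbacks drive $v_k$ to zero, so their iteration matrix has spectral radius below one. Also $\|v_{k+1}\|^2+\|v_k\|^2=O(\mathcal V_k)$, since $Q\succ0$. Hence a fixed number of consecutive fallbacks also divides $\mathcal V$ by $1+\delta$. It follows that $\mathcal V_k$ decays geometrically, uniformly over all orders of the two kinds of step. So there is $T$ such that every product of $T$ linearized steps, acting on $(e^k,e^{k-1})$, has norm at most $\frac14$.

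Now consider an actual run near $x^\star$. An accepted point satisfies $\varphi^\gamma(x^{k+1})\le\varphi^\gamma(x^k+d^k)$, because $\tau=1$ is tested first. All candidates lie near $x^\star$, so (6) gives $\|e^{k+1}\|=O(\eta)\|e^k\|$.

Thus each actual step differs from a linearized one by an arbitrarily small multiple of $\|(e^k,e^{k-1})\|$, provided that $\eta$ is small, $k\ge k_0$ with $k_0$ large, and this pair lies in a small ball. From a smaller ball, the pair then stays in the first ball, and its norm halves every $T$ steps. The first $k_0$ steps enlarge $\|e^0\|$ by at most a fixed factor, which completes the proof. ∎

### 5.2 Divergence for $\lambda>1/2$

The next example satisfies all hypotheses of Theorem 3 that do not involve $\lambda$. Let $n=1$ and

$$f=g=0,\qquad h(x)=\frac a\gamma\Big(\frac{x^2}2+\eta\sqrt{1+x^2}-\eta\Big).\tag{18}$$

Then $x^\star=0$, the residual $R=\gamma h'$ is odd, and $a\le R'\le(1+\eta)a$. The Newton point is

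$$x-\frac{R(x)}{R'(x)}=-\frac{\eta x^3}{(1+x^2)^{3/2}+\eta}.\tag{19}$$

So Newton directions are $\eta$-accurate everywhere. So are the modified Broyden directions with $B^0=R'(x^0)$, because (3) keeps $B^k$ in $[a,(1+\eta)a]$.

**Theorem 4 (Sharpness of the threshold).** *Let $\gamma,\lambda,s>0$, and let $a,\eta>0$ be small enough in terms of $\lambda$ and $s$. Consider a run on (18) with $x^0\neq0$ and $\eta$-accurate directions.*

*(i) With Newton directions, $x^k\neq0$ for all $k$.*

*(ii) If $\lambda>\frac12$, the run is unbounded. With Newton directions, moreover, $\inf_k|r^k|>0$.*

*Proof.* Take $\eta\le\min\{\frac14,\frac\lambda{20}\}$ and $a\le\frac14$, and put $\varepsilon=\sqrt{a/(4s)}$. Both $\varepsilon$ and $a/\varepsilon$ tend to zero with $a$.

The function $\Phi=2\gamma\varphi^\gamma=2\gamma h-R^2$ is even, with $\Phi(0)=0$ and $ax\le\Phi'(x)\le4ax$ for $x\ge0$. Thus $\Phi(x)\le2ax^2$, and $\Phi(x)-\Phi(\eta x)>ax^2/4$ for $x\neq0$. We record three consequences.

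(A) *A fallback at $j$ requires $|m^j|\ge\varepsilon|x^j|$.* Otherwise the unit step satisfies (2).

(B) *Acceptance at $j$ requires $|m^j|\le3\varepsilon|x^j|$, and then $x^{j+1}=x^j+d^j$.* The bound follows from $s|m^j|^2<\Phi(x^j)$. If $3\lambda\varepsilon\le\frac14$, every candidate with $\tau\le\frac12$ has modulus at least $\frac14|x^j|\ge|x^j+d^j|$. So it can pass only if the unit step passes.

(C) *After a fallback at $j$ with $m^j\neq0$, the number $m^{j+1}$ has the sign of $m^j$.* Indeed, $w=I-R$ has slope at least $\frac12$. By (A), for small $a$,

$$\frac{m^{j+1}}{m^j}\ge\frac\lambda8-\frac{|R(x^{j+1})|}{|m^j|}\ge\frac\lambda8-2a\Big(\frac1\varepsilon+\lambda\Big)>0.$$

Step $0$ is accepted by (A), since $|m^0|\le2a|x^0|<\varepsilon|x^0|$. Now let $k$ be any accepted step. By symmetry, assume that $X:=x^k>0$. Then $|x^{k+1}|\le\eta X$, and for small $a$,

$$m^{k+1}\le-\tfrac14(1-2a)\tfrac34X+2a\eta X\le-X/6.$$

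By (B), step $k+1$ is a fallback, and so $x^{k+2}\le(\eta-\lambda/6)X\le-\lambda X/10$. By (C), $m^j$ remains negative until the next acceptance. By (A), each further fallback multiplies $|x^j|$ by at least $1+\lambda\varepsilon$. Hence only the point produced by an accepted step could be zero. For Newton directions this is excluded by (19), which proves (i).

Let $\lambda>\frac12$, and choose $T$ and $\vartheta$ with $\lambda+\dots+\lambda^T>\vartheta>1$. As $a,\eta\to0$ and $k\to\infty$, induction on $j=1,\dots,T$ shows that, uniformly in $X$,

$$\frac{m^{k+j}}X\to-\lambda^{j-1},\qquad\frac{x^{k+j+1}}X\to-(\lambda+\dots+\lambda^j).$$

At each stage, (B) forces step $k+j$ to be a fallback. So for small $a,\eta$ and all large $k$, we have $|x^{k+T+1}|\ge\vartheta X$. The next accepted step, if there is one, therefore starts from a point of modulus at least $\vartheta X$.

If there are finitely many accepted steps, then $|x^j|\to\infty$ geometrically. Otherwise their starting points tend to infinity in modulus. In both cases the run is unbounded. In the second case, the Newton points (19) have moduli tending to $\eta$, and the moduli of all other iterates tend to infinity. Together with (i), this gives $\inf_k|r^k|>0$. ∎

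**Remark 3.** For $\lambda<2$ and small $a$, problem (18) satisfies condition (i) of [1, Theorem 2], with $L_1=1/(2\gamma)$ and $L_2=2a/\gamma$.

For $\lambda\le\frac12$, Theorems 3 and 4(i) give convergent Newton runs that never reach the solution. By Theorem 1 they are not superlinear, which disproves [1, Lemma 6] for $c<0$. For $\frac12<\lambda<2$, Theorem 4(ii) shows that the algorithm never meets a sufficiently small tolerance, contrary to [1, Theorem 5(ii)].

## 6 DYS with Line-search and Modified Broyden Directions

### 6.1 Unbounded Broyden Matrices

Setting $\beta^k\equiv0$ removes the obstruction above. For $h=0$ this gives the DRS line-search of [4]. One may then hope to drop the assumption that $\{H^k\}$ is bounded, since it cannot be checked in advance. This is not possible. The secant pair is measured at the trial point $x^k+d^k$, and that point can escape to infinity while $x^k$ converges.

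Let $0<a<1$ and $\psi(x)=\frac a2\ln(1+x^2)$. Take $g=h=0$, and define $f$ by

$$\gamma f\big(x-\psi'(x)\big)=\psi(x)-\tfrac12\psi'(x)^2.$$

Since $|\psi''|\le a$, this defines an analytic function on $\mathbb R$, with $\gamma f'(x-\psi'(x))=\psi'(x)$ and $\gamma f''>-\frac12$. Hence

$$\mathrm{prox}_{\gamma f}=I-\psi',\qquad R(x)=\frac{ax}{1+x^2},\qquad\varphi^\gamma=\psi/\gamma.\tag{20}$$

The function $\varphi=f$ is level bounded. Its only stationary point is $0$, and $f''(0)>0$.

**Theorem 5 (Boundedness cannot be dropped).** *Let $\gamma,\lambda,s,H^0>0$ and $\theta\in(0,1)$. Choose $a\in(0,1)$ so that $\varrho:=1-\lambda a>\max\{\frac12,\sqrt\theta\}$. Apply Algorithm 1.1 with $\beta^k\equiv0$ and modified Broyden directions to (20). For every sufficiently large $x^0$,*

$$x^k\to0,\qquad x^{k+1}\ge\varrho x^k>0\quad(k\ge1),\qquad H^k\to-\infty.$$

*Proof.* Put $u^k=x^k+d^k$ and $\pi^k=x^kd^k$. The secant slope is

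$$S^k=\frac{a(1-x^ku^k)}{(1+(x^k)^2)(1+(u^k)^2)}.\tag{21}$$

Suppose that

$$x^k>0,\qquad H^k<0,\qquad x^ku^k=(x^k)^2+\pi^k>1.\tag{22}$$

Then $u^k>x^k>\bar x^{k+1}\ge\varrho x^k$, so every candidate is at least $\varrho x^k$. An accepted candidate is smaller than $x^k$. Hence $\varrho x^k\le x^{k+1}<x^k$, and consequently

$$x^{k+1}R(x^{k+1})\ge\varrho^2x^kR(x^k).$$

By (21), $S^k<0$. So (3) gives $H^{k+1}=-\min\{1/|S^k|,\,|H^k|/\theta\}$. Furthermore,

$$\frac{x^kR(x^k)}{|S^k|}\ge\frac{(x^ku^k)^2}{x^ku^k-1}\ge4.$$

Combining these facts, we obtain

$$\pi^{k+1}\ge\min\{4\varrho^2,\ \varrho^2\pi^k/\theta\},\qquad\text{where }4\varrho^2>1\text{ and }\varrho^2/\theta>1.\tag{23}$$

It remains to start the induction. Since $R$ is bounded, $u^0$ and $x^1$ lie within a fixed distance of $x^0$. For large $x^0$ we therefore have $x^1>1$ and $-a\le S^0<0$. Then (3) gives $H^1<0$ and

$$\pi^1\ge c_0:=\tfrac a2\min\{1/a,H^0\}.$$

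Choose $k_1\ge1$ with $c_0(\varrho^2/\theta)^{k_1-1}\ge1$. Then take $x^0$ so large that $\varrho^{k_1}x^1>1$. For $1\le k\le k_1$, condition (22) holds because $x^k>1$. By (23), $\pi^{k_1}\ge1$. From then on, (23) keeps $\pi^k\ge1$, so (22) holds forever.

Thus $\{x^k\}_{k\ge1}$ decreases to a limit. Each step is either a plain DYS step or decreases $\varphi^\gamma$ by at least $\frac s{2\gamma}|r^k|^2$. Hence $r^k\to0$, and the limit is $0$. Finally, $|H^k|\ge1/(x^kR(x^k))\to\infty$. ∎

### 6.2 Convergence Analysis for a Safeguarded Variant

We close by showing that both obstructions can be removed while the momentum is kept. The ingredients are known. The test is that of [4], truncated Broyden directions appear in [14], and the matrix estimate goes back to [13].

> **Algorithm 6.1 (Safeguarded FISTA-type DYS with Line-search)**
>
> Run Algorithm 1.1 with modified Broyden directions, stop if $r^k=0$, and make three changes.
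>
> 1. Use $p^k=\min\{1,\|r^k\|^{1/2}/\|d^k\|\}\,d^k$ in place of $d^k$, both in the candidates and in the secant pair.
> 2. Replace $\|m^k\|$ by $\|r^k\|$ in (2).
> 3. If no candidate passes, set $x^{k+1}=x^k-r^k$.

Put
$$s_0=1-\ell-(1+\ell)\Big(\frac{\gamma L_g}{1-\gamma L_g}\Big)^2.$$
For example, $s_0\ge\frac13$ when $\ell\le\frac13$.

**Theorem 6 (Superlinear convergence without boundedness).** *Let $0<s<s_0$ and $\lambda>0$. Every infinite sequence generated by Algorithm 6.1 satisfies $\sum_k\|r^k\|^2<\infty$. Suppose that it converges to a point $x^\star$ at which Assumption 2 holds, and that for some $C_3$ and all $u,v$ near $x^\star$,*

$$\|R(u)-R(v)-J(u-v)\|\le C_3\max\{\|u-x^\star\|,\|v-x^\star\|\}\,\|u-v\|.\tag{24}$$

*Then eventually $x^{k+1}=x^k+d^k$, and the convergence is superlinear.*

*Proof.* Let $y'=y(x^k-r^k)$. Then $y'-w^k=\gamma(\nabla g(y^k)-\nabla g(y'))$ and $\|y'-y^k\|\le\|r^k\|/(1-\gamma L_g)$. Apply the upper bound in (4) at $x^k-r^k$ with $u=w^k$, and the lower bound at $x^k$. This gives

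$$\varphi^\gamma(x^k-r^k)\le\varphi^\gamma(x^k)-\tfrac{s_0}{2\gamma}\|r^k\|^2.\tag{25}$$

So every step decreases $\varphi^\gamma$ by at least $\frac s{2\gamma}\|r^k\|^2$. Since $\varphi^\gamma\ge\min\varphi$, the residuals are square-summable.

Now let $x^k\to x^\star$. Since $J$ is nonsingular, $\|e^k\|=O(\|r^k\|)$, and (5) gives $\varphi^\gamma(x^k)-\varphi^\star=O(\|r^k\|^2)$. The decrease therefore makes $\varphi^\gamma(x^k)-\varphi^\star$ tend to zero geometrically. The same then holds for $r^k$, $e^k$ and $p^k$.

Put $F^k=B^k-J$ and $\hat p^k=p^k/\|p^k\|$. By (24),

$$F^{k+1}=F^k\big(I-\theta^k\hat p^k(\hat p^k)^\top\big)+O(\|e^k\|+\|p^k\|).$$

Since $\theta^k(2-\theta^k)\ge1-\theta^2$, there are summable numbers $\varepsilon_k\ge0$ such that, in the Frobenius norm,

$$\|F^{k+1}\|_F\le\big(\|F^k\|_F^2-(1-\theta^2)\|F^k\hat p^k\|^2\big)^{1/2}+\varepsilon_k.$$

Hence $\{F^k\}$ is bounded. Squaring and summing then shows that $F^k\hat p^k\to0$.

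As $p^k$ is parallel to $d^k$, this means that $r^k+Jd^k=o(\|d^k\|)$. It follows that $\|d^k\|=O(\|r^k\|)$. So $p^k=d^k$ for large $k$, and $x^k+d^k-x^\star=o(\|e^k\|)$.

By (5), $\varphi^\gamma(x^k+d^k)-\varphi^\star=o(\|r^k\|^2)$. By (25) and local minimality, $\varphi^\gamma(x^k)-\varphi^\star\ge\frac{s_0}{2\gamma}\|r^k\|^2$ for large $k$. Since $s<s_0$, the unit step is eventually accepted. ∎

## 7 Conclusion

When sufficient decrease is measured by the inertial step, better directions cannot make FISTA-type DYS superlinear on the problems of Theorem 1, which include the PnP model. Under the hypotheses of Theorem 2(ii), the best possible rate is $1-\Gamma(s)L\gamma+o(\gamma)$. In the class of Theorem 3, Newton directions are guaranteed to converge locally exactly when $\lambda\le\frac12$. Independently of the momentum, secant pairs taken at rejected trial points can prevent superlinear convergence.

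We have not determined the exact constant in the cases left out of Theorem 2(ii), or the relaxation threshold when the hypotheses on $G$ in Theorem 3 fail.

## References

1. Roy, K., Gautam, P.: Accelerated plug-and-play Davis–Yin splitting for nonconvex image reconstruction. arXiv:2609.23840 (2026)
2. Davis, D., Yin, W.: A three-operator splitting scheme and its optimization applications. Set-Valued Var. Anal. 25 (2017)
3. Stella, L., Themelis, A., Sopasakis, P., Patrinos, P.: A simple and efficient algorithm for nonlinear model predictive control. IEEE Conference on Decision and Control (2017). arXiv:1709.06487
4. Themelis, A., Stella, L., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: accelerated and Newton-type linesearch algorithms. Comput. Optim. Appl. 82 (2022). arXiv:2005.10230
5. Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim. 28 (2018)
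6. Liu, Y., Yin, W.: An envelope for Davis–Yin splitting and strict saddle-point avoidance. J. Optim. Theory Appl. 181 (2019)
7. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009)
8. Hurault, S., Leclaire, A., Papadakis, N.: Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. International Conference on Machine Learning (2022)
9. Maratos, N.: Exact penalty function algorithms for finite dimensional and control optimization problems. PhD thesis, Imperial College London (1978)
10. O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. 15 (2015)
11. Liang, J., Fadili, J., Peyré, G.: Activity identification and local linear convergence of forward–backward-type methods. SIAM J. Optim. 27 (2017)
12. An, N.T.: Secant acceleration of DC iterations. arXiv:2612.00895 (2026)
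13. Moré, J.J., Trangenstein, J.A.: On the global convergence of Broyden's method. Math. Comp. 30 (1976)
14. Themelis, A., Patrinos, P.: SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. IEEE Trans. Automat. Control 64 (2019)
15. Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization. European Control Conference (2015)
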